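# An Exponential Separation of RMSProp and Adam from SGD, AdaGrad and AMSGrad

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work has shown that RMSProp and Adam can converge faster than gradient descent, heavy-ball momentum, AdaGrad and AMSGrad. That separation is deterministic, appears only at high accuracy, and vanishes if the slower methods may take larger steps. We separate the same methods in the stochastic, non-convex setting, at constant accuracy and after tuning. The task is to learn one neuron with a particular smooth link function from noiseless Gaussian data in dimension $D$. For every fixed $\beta_1\le\beta_2$, unmodified RMSProp and Adam reach loss $\epsilon$ with $\tilde O(D\ln(1/\epsilon))$ samples. In contrast, SGD with any momentum and batch size, AdaGrad and AMSGrad remain worse than the zero predictor for $\exp(\tilde\Omega(D))$ samples, under every schedule whose effective step-sizes are at most $e^{\sqrt D}$. The population gradient is exponentially small on this problem, and Adam succeeds because its update is biased. Finally, we show that this bias also helps for ordinary links. For every non-even polynomial link, whatever its information exponent, Adam with $\beta_2$ close to one recovers a delocalized hidden direction from $O(D)$ samples.

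## 1 Introduction

Recent works (Wang et al., 2024; Jin et al., 2026; Vaswani et al., 2026) have looked for a provable reason why RMSProp (Tieleman & Hinton, 2012) and Adam (Kingma & Ba, 2015) outperform other first-order methods. The comparison with AdaGrad (Duchi et al., 2011) and AMSGrad (Reddi et al., 2018) is especially informative. All four methods rescale each coordinate by the size of its past gradients, but only RMSProp and Adam forget old gradients.

Vaswani et al. (2026) separated these two families. Under non-uniform smoothness and a Łojasiewicz condition, they obtain linear rates for deterministic RMSProp and Adam. On the one-dimensional logistic loss, they prove an $\Omega(1/T)$ lower-bound for gradient descent (GD), heavy-ball momentum, AdaGrad and AMSGrad. They leave the stochastic setting and broader non-convex classes open.

Their lower-bound needs step-sizes that are non-increasing and independent of the horizon. Without this restriction, GD solves their example in one step of size $2\ln(1/\epsilon)$. This leaves a basic question: *can Adam efficiently solve a problem that these methods cannot solve, however their step-sizes are tuned?*

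We show that it can, and that the gap is exponential in the dimension up to logarithmic factors in the exponent. Our contributions are as follows.

**Contribution 1:** In Sec. 3, we prove two properties of the diagonal Adam direction on Gaussian data. If the recent residuals are those of a linear model, the direction makes constant expected progress. If they are arbitrary, it loses at most a polylogarithmic amount, however large they are.

**Contribution 2:** In Sec. 4, we prove that single-sample RMSProp and Adam converge linearly, using $\tilde O(D\ln(1/\epsilon))$ samples, whenever *most* residuals are those of a linear model. No convexity or gradient domination is assumed, and the result covers the default $(\beta_1,\beta_2)$.

**Contribution 3:** In Sec. 4.2, we consider arbitrary non-even polynomial links. For links with information exponent $k\ge3$, online SGD needs about $D^{k-1}$ samples to find the hidden direction (Ben Arous et al., 2021). We show that Adam finds it with $O(D)$ samples, without reusing data or changing the loss.

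**Contribution 4:** In Sec. 5, we prove an $\exp(\tilde\Omega(D))$ lower-bound for SGD, momentum methods, AdaGrad and AMSGrad on a problem covered by Contribution 2. The step-sizes may increase, change sign, and depend on the horizon and the solution. To our knowledge, this is the first super-polynomial separation in sample complexity between Adam and tuned versions of these methods on a smooth learning problem.

App. A discusses related work and the ideas that we borrow.

## 2 Problem Formulation

Let $\theta^*\in\mathbb R^D$ be a unit vector, $x\sim N(0,I_D)$ and $y=\sigma(\langle\theta^*,x\rangle)$. We minimize the generalized linear model objective
$$f(\theta)=\tfrac12\,\mathbb E\big(\sigma(\langle\theta,x\rangle)-y\big)^2 ,$$
for which $f^*=f(\theta^*)=0$. Iteration $t$ draws a fresh sample $x_t$ and computes the unbiased gradient
$$g_t=r_tx_t,\qquad r_t=r(\theta_t,x_t),\qquad r(\theta,x):=\big(\sigma(\langle\theta,x\rangle)-y\big)\,\sigma'(\langle\theta,x\rangle).$$
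We call $r_t$ the residual. With $m_0=v_0=0$ and coordinate-wise operations, the Adam update is
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \theta_{t+1}=\theta_t-\eta_td_t,\quad d_t=\frac{m_t}{\sqrt{v_t}} .\tag{1}$$
RMSProp is the case $\beta_1=0$. As in Vaswani et al. (2026), we omit the stabilizer and the bias correction, and take $0\le\beta_1\le\beta_2$ with $\beta_2\in(0,1)$. Division by zero returns zero.

Throughout, $\ell:=\ln D$ and $\|\cdot\|$ is the Euclidean or spectral norm. The positive constants $c,C$ depend only on $(\beta_1,\beta_2)$ and may change between lines. Except in Thm. 2, $D$ is sufficiently large given $(\beta_1,\beta_2)$. We have not optimized the powers of $\ell$.

**Assumption 1.** $\sigma$ is continuously differentiable and $|\sigma'|^2\le D^5$.

**Assumption 2** (Mostly linear residuals). For every $\theta$ such that $e:=\theta-\theta^*$ has $\|e\|\le5$,
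$$\mathbb P\Big(|r(\theta,x)-\langle e,x\rangle|>\tfrac1D|\langle e,x\rangle|\Big)\le\ell^{-7}.$$

Assn. 1 gives $|r(\theta,x)|\le D^5|\langle e,x\rangle|$. The exceptional samples in Assn. 2 can therefore dominate $\nabla f(\theta)=\mathbb E[r(\theta,x)\,x]$.

### 2.1 Examples

Linear regression satisfies both assumptions. Our main example adds narrow spikes to an almost linear link, so that they cancel the population gradient.

Let $q:=\ell^{-8}$. Fix a $C^\infty$ function $\psi_0\ge0$ supported on $[-1,1]$ with integral $2\pi$. Let $\psi$ be the $2\pi$-periodic function equal to $q^{-1}\psi_0((s-\pi)/q)$ on $[0,2\pi]$. Set $h_1:=1-\psi$, and let $h_2$ be the positive multiple of $\psi'$ with the same mean square as $h_1$. Define
$$\sigma_D(z):=D\sin(z/D)\,h_1(Dz)+D\cos(z/D)\,h_2(Dz).\tag{2}$$
Let $\Pi$ be the projection orthogonal to $\theta^*$. We call $\mathcal P:=\{\theta:\|\Pi\theta\|\ge1/4\}$ the *plateau*.

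**Proposition 1.** For $\sigma=\sigma_D$ and every unit vector $\theta^*$:

(a) Assn. 1 and 2 hold, $\|\nabla^2f\|\le D^5$, and $|r|\le R:=C(D/q)^3$.

(b) $\mathbb Ey^2\ge D^2$. For $\theta\in\mathcal P$, we have $|f(\theta)-\mathbb Ey^2|\le e^{-D}$ and $\|\nabla f(\theta)\|\le e^{-D}$.

(c) For $\theta\in\mathcal P$, every coordinate $i$ and every $\lambda\ge0$,
$$\mathbb P\big(|r(\theta,x)|\ge cR,\ |x_i|\ge\lambda\big)\ge cq\,e^{-(\lambda+1)^2}.$$

The proof is in App. B. In the terminology of Vaswani et al. (2026), $f$ is $(H_0,H_1)$-smooth with $H_0=D^5$ and $H_1=0$. The gradient noise has polynomial variance, but the Łojasiewicz constant is at most $e^{-D}$. Since $f(0)=\frac12\mathbb Ey^2$, every point of the plateau has about twice the loss of the zero predictor.

## 3 Properties of the Adam Direction

This section collects the properties that replace the descent lemma in our analysis. The proofs are in App. C.

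Let $w_k:=(1-\beta_1)\beta_1^k$, $\omega_k:=(1-\beta_2)\beta_2^k$ and $B:=(1-\beta_2)^{-1/2}$. For a finite sequence $z=(z_0,z_1,\dots)$, define
$$\|z\|_\omega:=\Big(\sum_k\omega_kz_k^2\Big)^{1/2},\qquad \mathsf d(z):=\frac{\sum_kw_kz_k}{\|z\|_\omega}.$$
Then $d_{t,i}=\mathsf d(g_{t,i},g_{t-1,i},\dots,g_{1,i})$.

**Lemma 1.** The map $\mathsf d$ is odd, invariant under positive scaling, and bounded by $B$. For $z'\neq0$,
$$|\mathsf d(z)-\mathsf d(z')|\le2B\,\|z-z'\|_\omega/\|z'\|_\omega .$$

Let $K:=\lceil\ell^2\rceil$. For $\mathbf r\in\mathbb R^K$, let $d_t[\mathbf r]$ be the direction computed from the last $K$ inputs with residuals $\mathbf r$:
$$d_t[\mathbf r]_i:=\mathsf d(\mathbf r_0x_{t,i},\dots,\mathbf r_{K-1}x_{t-K+1,i}).$$

**Lemma 2.** Fix a unit vector $\nu$.

(a) With probability at least $1-D^{-8}$, $\ \sup_{\mathbf r\in\mathbb R^K}|\langle\nu,d_t[\mathbf r]\rangle|\le C\ell^{3/2}$.

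(b) Let $d_t^\circ:=d_t[\mathbf r]$ with $\mathbf r_k=\langle\nu,x_{t-k}\rangle$. Then $\mathbb E\langle\nu,d_t^\circ\rangle\ge c_*$ for an absolute constant $c_*>0$.

Part (a) improves the trivial bound $B\sqrt D$. It applies even to residuals chosen after seeing the inputs.

## 4 Convergence of RMSProp & Adam

We first give the convergence theorem and its consequences, and then turn to polynomial links.

**Theorem 1.** Suppose that Assn. 1 and 2 hold and $\|\theta_1-\theta^*\|\le2$. Run (1) with
$$\eta_t=\frac{\rho_t}{D\ell^{16}},\qquad\text{where}\quad\rho_t:=4\exp\Big(-\frac{t}{D\ell^{17}}\Big).$$
With probability at least $1-1/D$, we have $\|\theta_t-\theta^*\|\le\rho_t$ for all $t\le D^3$. In particular, for every $\epsilon\in[e^{-D},1]$, $f(\theta_T)\le\epsilon$ after $T=\lceil D\ell^{17}\ln(D^3/\epsilon)\rceil$ iterations.

The schedule is a plain exponential decay and does not depend on the link.

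**Proof Sketch:** Over a block of about $\ell^7$ iterations, the error $\theta_t-\theta^*$ barely moves. Let $\nu$ be its direction. Because Adam forgets, $d_t$ is determined up to a negligible error by the last $K$ samples, even if an earlier gradient was polynomially larger.

If none of these samples is exceptional, then $d_t\approx d_t^\circ$ and Lemma 2(b) gives constant progress on average. Only $O(\ell^3)$ iterations per block see an exceptional sample, and each loses $O(\ell^{3/2})$ by Lemma 2(a). The progress outweighs these losses, so the error contracts. The full proof is in App. D. ∎

### 4.1 Implications

*Implication 1:* By Prop. 1, RMSProp and Adam learn the neuron (2) from $\tilde O(D)$ samples. This is optimal up to logarithmic factors, since $D/2$ samples do not reveal the direction of the component of $\theta^*$ orthogonal to the inputs.

*Implication 2:* From a random unit initialization, the iterates cross a region of constant width on which $\|\nabla f\|\le e^{-D}$ and $f$ is constant up to $e^{-D}$. An analysis that measures progress by the decrease of $f$, such as a descent lemma combined with gradient domination, cannot detect this motion.

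### 4.2 Handling Polynomial Links

The link (2) is constructed to make the gap large. We now show that Adam also extracts information that is missing from the mean gradient for ordinary links.

The *information exponent* of $\sigma$ is the degree $k\ge1$ of its first non-zero Hermite coefficient. For $k\geq3$, spherical online SGD needs about $D^{k-1}$ samples to correlate with $\theta^*$ (Ben Arous et al., 2021). Lower-bounds for correlational statistical queries point to a barrier at $D^{k/2}$ samples (Damian et al., 2022).

Here the student may use its own activation $\phi$, so the residual is $(\phi(\langle\theta,x\rangle)-y)\,\phi'(\langle\theta,x\rangle)$.

**Theorem 2.** Let $\sigma$ be any polynomial that is not even, and let $\phi\in C^1$ satisfy $\phi(0)=0\neq\phi'(0)$. There is a $\beta^*<1$, depending only on $\sigma$, such that the following holds whenever $\beta_2>\beta^*$. For every $D$, $T$ and unit vector $\theta^*$, the update (1) with $\theta_1=0$ and any sufficiently small constant step-size satisfies
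$$\mathbb E\big[\sin^2\angle(\theta_{T+1},\theta^*)\big]\le C\Big(\frac DT+\|\theta^*\|_4^4\Big),$$
where $C$ depends only on $\sigma,\beta_1,\beta_2$.

For a typical unit vector, $\|\theta^*\|_4^4=O(1/D)$. Hence $O(D)$ samples suffice to recover $\pm\theta^*$ to any constant accuracy. An example is $\sigma=\phi=\mathrm{He}_k$ for any odd $k$. Unlike Thm. 1, this result concerns the direction of the iterate rather than its loss.

The proof, in App. F, shows that the mean Adam direction correlates $x$ with a nonlinear function of the label. The nonlinearity arises because each sample appears in its own denominator.

## 5 Inefficiency of SGD, AdaGrad & AMSGrad

Consider three base directions of the form $d_t=P_tm_t$:

- **SGD:** $m_t=g_t$ and $P_t=I$.
- **AdaGrad:** $m_t=g_t$ and $u_t=\sum_{s\le t}g_s^2$.
- **AMSGrad:** $m_t,v_t$ as in (1) and $u_t=\max_{s\le t}v_s$.

For the last two, $P_t=\operatorname{diag}(\sqrt{u_t}+\delta)^{-1}$ with any $\delta\ge0$. We allow all iterations of the form
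$$\theta_{T+1}=\theta_1-\sum_{t\le T}a_{T,t}\,d_t,\qquad|a_{T,t}|\le e^{\sqrt D}.\tag{3}$$
The effective step-sizes $a_{T,t}$ are fixed before the samples are drawn. They may depend on $D$, $\sigma$, $\theta^*$, $\theta_1$ and the horizon.

Taking $a_{T,t}=\eta_t$ gives the three methods with an arbitrary schedule. With the SGD direction, other choices give heavy-ball and Nesterov momentum, and mini-batches of any size.

**Theorem 3.** Let $\sigma=\sigma_D$, let $\theta^*$ be any unit vector, and draw $\theta_1$ uniformly from the unit sphere. For every method of the form (3), with probability $1-o(1)$,
$$\theta_t\in\mathcal P\quad\text{for all }t\le\exp(D/\ell^{26}).$$
The $o(1)$ term is uniform over $\theta^*$, $\delta$ and the step-sizes.

**Proof Sketch:** The first $D^{1/4}$ iterations are described by few scalars, so they cannot cancel a random $\theta_1$. By then the spikes have filled the accumulator $u_t$. Since $u_t$ never decreases, later samples have little effect on their own preconditioner.

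The iterate is therefore a martingale, up to a small correction and an exponentially small drift. Its increments are spread over $D$ dimensions. We show that the squared norm of such a process stays comparable to its quadratic variation, at every step-size. Thus $\|\Pi\theta_t\|$ never becomes small. The full proof is in App. E. ∎

Combining Prop. 1 with Thms. 1 and 3 gives our main result.

**Corollary 1** (Exponential separation). Consider learning the neuron (2) from a uniformly random unit initialization. Each of the following holds with probability $1-o(1)$.

- RMSProp and Adam reach $f(\theta_T)\le\epsilon$ with $T=\tilde O(D\ln(1/\epsilon))$ samples, for any $\epsilon\in[e^{-D},1/2]$.
- Any given method of the form (3) has $f(\theta_t)\ge1.9\,f(0)$ throughout its first $\exp(\tilde\Omega(D))$ samples.

AMSGrad differs from Adam only by a running maximum, which was introduced to remove the bias that can make Adam diverge. On this problem, that change raises the sample complexity from nearly linear to nearly exponential.

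## 6 Conclusion

We proved that RMSProp and Adam can be exponentially more sample-efficient than tuned SGD, momentum methods, AdaGrad and AMSGrad on a smooth, realizable learning problem. We also showed that Adam recovers the hidden direction of every non-even polynomial link from linearly many samples. In both results, a short memory changes the mean direction of the update, which a step-size schedule cannot imitate.

The exponential separation uses a constructed link, single-sample Adam and a large dimension. It does not separate Adam from other methods that normalize individual gradients, such as sign SGD or clipped SGD. It remains to treat even links, and to determine how much this mechanism contributes when training practical networks.

# Appendix

## A Related Work

The closest work falls into three groups.

- **Separations between optimizers.** Vaswani et al. (2026) compare the same methods as we do, deterministically and with restricted step-sizes. Wang et al. (2024) separate Adam from SGD with momentum using unbounded curvature. Crawshaw & Liu (2025) give polynomial lower-bounds for AdaGrad variants under relaxed smoothness. Jin et al. (2026) separate Adam from SGD through the dependence on the failure probability, and Zhang et al. (2020) show the benefit of clipping under heavy-tailed noise. Our objective has polynomially bounded curvature and variance, and we ask for a global minimizer.

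- **The bias of Adam.** Reddi et al. (2018) showed that Adam can fail because it discounts rare large gradients. Our example uses their mechanism in reverse: the rare gradients hide the signal. Zhang et al. (2026) control the bias by taking $\beta_2$ large. Dereich & Jentzen (2024) and Dereich et al. (2025) study the mean Adam direction and its deviation from the gradient. The expansion in App. F is in the spirit of theirs.

- **Single-index models.** The use of rapidly oscillating links to make gradients uninformative is due to Shamir (2018) and Song et al. (2017). Transforming the labels is known to overcome the information exponent (Chen & Meka, 2020; Damian et al., 2024). Gradient methods can do this by reusing samples (Lee et al., 2024; Arnaboldi et al., 2024) or by changing the loss (Joshi et al., 2024). The fact that some power of a non-even polynomial has information exponent one appears in Lee et al. (2024), and we reprove the form that we need. Our contribution is that the standard optimizer performs such a transformation by itself.

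**Other work:** Query lower-bounds do not apply to single-sample SGD, which can simulate any efficient learner on a suitably designed model (Abbe et al., 2021). For this reason, Thm. 3 analyzes the iterates directly.

## B Examples

**Proof of Proposition 1.** The functions $h_1$, $h_2$ and $h_1h_2$ have mean zero over a period. The common mean square $H$ of $h_1$ and $h_2$ is of order $1/q$, while that of $\psi'$ is of order $q^{-3}$. Hence $|h_j^{(k)}|\le Cq^{-k-1}$ and $|\sigma^{(k)}|\le C(D/q)^{k+1}$ for $k\le3$. Write $z=\langle\theta,x\rangle$ and $z^*=\langle\theta^*,x\rangle$.

**(a)** The derivative bounds give Assn. 1 and $|r|\le R$. They also bound the Hessian, which equals $\mathbb E[(\sigma'(z)^2+(\sigma(z)-y)\sigma''(z))\,xx^\top]$.

Let $S:=\{s:Ds\in[\pi-q,\pi+q]+2\pi\mathbb Z\}$ be the set of spikes. Outside $S$, we have $\sigma(s)=D\sin(s/D)$.

A centered Gaussian density decreases away from zero. Comparing each spike with the adjacent interval of length $(\pi-q)/D$ on the side of the origin shows that $S$ has probability at most $2q/(\pi-q)\le q$, for every variance.

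If $\|\theta\|\le6$, then with probability at least $1-3q$, both $z$ and $z^*$ lie in $[-\ell,\ell]\setminus S$. On this event, the mean value theorem gives $r=(z-z^*)\cos(\tilde z/D)\cos(z/D)$ for some $|\tilde z|\le\ell$. This proves Assn. 2.

**(b)** We have
$$\sigma(s)^2-D^2H=D^2\Big[\sin^2\tfrac sD\,(h_1^2-H)+\cos^2\tfrac sD\,(h_2^2-H)+\sin\tfrac{2s}D\,h_1h_2\Big],$$
where $h_1,h_2$ are evaluated at $Ds$. Expand the mean-zero periodic factors in Fourier series. Both $\sigma$ and $\sigma^2-D^2H$ then have the form $\sum_\lambda\alpha_\lambda e^{\mathrm i\lambda s}$, with all $|\lambda|\ge D/2$ and $\sum|\lambda\alpha_\lambda|\le D^C$. In particular, $|\mathbb Ey^2-D^2H|\le D^Ce^{-D^2/8}$.

Substitute these series into $f=\frac12\mathbb E\sigma(z)^2+\frac12\mathbb Ey^2-\mathbb E[\sigma(z)y]$. Each term that depends on $\theta$ is a multiple of $\exp(-\|\lambda\theta+\lambda'\theta^*\|^2/2)$ with $|\lambda|\ge D/2$. On $\mathcal P$,
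$$\|\lambda\theta+\lambda'\theta^*\|\ge|\lambda|\,\|\Pi\theta\|\ge D/8 .$$
These terms and their gradients therefore sum to at most $D^Ce^{-D^2/128}$, which proves (b).

**(c)** Fix the value of $y$. On one period of length $2\pi/D$, $\sigma/D$ is within $C/(qD^2)$ of $h=h_1\sin\vartheta+h_2\cos\vartheta$ for a constant $\vartheta$. The function $h$ has mean square $H$ and is bounded by one outside the spike. Hence $\max|h|\ge c/q$.

Thus $\sigma$ varies by at least $cD/q$ on the spike $J$ of this period, whose length is $2q/D$. It follows that
$$\int_J|\sigma-y|\,|\sigma'|\ge c(D/q)^2\ge cR|J| .$$
The integrand is at most $R$, so it exceeds $cR$ on a constant fraction of $J$. Consequently, $|r|\ge cR$ on a fraction $cq$ of every $z$-interval of length at least $1/4$.

Let $n=\pm\Pi\theta/\|\Pi\theta\|$, with the sign chosen so that $n_i\ge0$. Write $x=\zeta n+x'$, where $\zeta\sim N(0,1)$ is independent of $x'$. Given $x'$, the label is fixed and $z$ is affine in $\zeta$, with slope of magnitude at least $1/4$. Hence
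$$\mathbb P\big(|r|\ge cR,\ \zeta\in[\lambda,\lambda+1]\ \big|\ x'\big)\ge cq\,e^{-(\lambda+1)^2/2}.$$
Moreover, $x_i'\ge\lambda\sqrt{1-n_i^2}$ with probability at least $ce^{-(\lambda+1)^2/2}$. When both events occur, $x_i\ge\lambda\big(n_i+\sqrt{1-n_i^2}\big)\ge\lambda$. ∎

## C Properties of the Adam Direction

**Proof of Lemma 1.** Since $\beta_1^2/\beta_2\le\beta_1$,
$$\sum_k\frac{w_k^2}{\omega_k}=\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)}\le B^2 .$$
By Cauchy–Schwarz, $|\sum w_kz_k|\le B\|z\|_\omega$. For $z\neq0$, the normalized sequences $z/\|z\|_\omega$ and $z'/\|z'\|_\omega$ are at distance at most $2\|z-z'\|_\omega/\|z'\|_\omega$. The case $z=0$ and the remaining claims are immediate. ∎

**Proof of Lemma 2.** **(a)** For fixed $\mathbf r$, the coordinates of $d_t[\mathbf r]$ are independent, symmetric and bounded by $B$. Hoeffding's inequality gives
$$\mathbb P(|\langle\nu,d_t[\mathbf r]\rangle|>\lambda)\le2e^{-\lambda^2/(2B^2)}.$$

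By scale invariance, it suffices to consider $\|\mathbf r\|_\omega=1$. This sphere has a $D^{-11}$-net in $\|\cdot\|_\omega$ of size at most $(3D^{11})^K=e^{O(\ell^3)}$. With $\lambda=C\ell^{3/2}$, the claim holds on the net with probability at least $1-D^{-8}/2$.

With probability at least $1-D^{-8}/2$, all $KD$ input entries have magnitude in $[D^{-10},\ell]$. On this event, Lemma 1 gives $\|d_t[\mathbf r]-d_t[\mathbf r']\|_\infty\le2B\ell D^{10}\|\mathbf r-\mathbf r'\|_\omega$ on the sphere. Since $\|\nu\|_1\le\sqrt D$, passing from the net to the sphere costs $o(1)$.

**(b)** Fix a coordinate $i$. By symmetry, assume that $\varrho:=\nu_i\ge0$. The variables $G_k:=\langle\nu,x_{t-k}\rangle x_{t-k,i}$ are independent copies of a product $G$ of two standard Gaussians with correlation $\varrho$.

For $\varrho<1$, the bivariate Gaussian density shows that the law of $G$ is a symmetric measure multiplied by $e^{\varrho G/(1-\varrho^2)}$. Therefore
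$$\mathbb E\big[G\ \big|\ |G|\big]=|G|\tanh\frac{\varrho|G|}{1-\varrho^2}\ge\varrho\,|G|\tanh|G| .$$
The final lower bound also holds for $\varrho=1$.

Condition on all the $|G_k|$. Then apply Jensen's inequality to the other terms in the denominator, using $\mathbb EG^2\le3$. This gives
$$\mathbb E\,d^\circ_{t,i}\ge\varrho\sum_{k<K}w_k\;\mathbb E\,\frac{|G|\tanh|G|}{\sqrt{G^2+3}} .$$
We have $\sum_{k<K}w_k\ge1/2$, and a union bound gives $\mathbb P(|G|\ge1/16)\ge1/2$. Hence $\nu_i\,\mathbb Ed^\circ_{t,i}\ge c_*\nu_i^2$. Summing over $i$ completes the proof. ∎

## D Convergence of RMSProp and Adam

**Proof of Theorem 1.** Let $e_t:=\theta_t-\theta^*$, $N:=\lceil\ell^7\rceil$ and $p:=\ell^{-7}$.

For $n\le D^3$, *block $n$* consists of the samples $n\le s<n+K+N$. Its *counted steps* are the $N$ iterations $n+K\le t<n+K+N$. By Lemma 1, for $n\le s\le n+K+N$,
$$\|e_s-e_n\|\le\Delta_n:=2NB\sqrt D\,\eta_n\le\frac{C\rho_n}{\sqrt D\,\ell^9}.\tag{4}$$

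Call the block *active* if $\rho_n/2\le\|e_n\|\le\rho_n$, and in that case let $\nu:=e_n/\|e_n\|$. Both are determined before $x_n$ is drawn. A sample $s$ of an active block is *good* if
$$|r_s-\langle e_s,x_s\rangle|\le\tfrac1D|\langle e_s,x_s\rangle|,\qquad|\langle\nu,x_s\rangle|\ge p,\qquad|\langle e_s-e_n,x_s\rangle|\le\ell\Delta_n .$$
By Assn. 2 and (4), a sample is bad with probability at most $3p$, conditionally on the past. For a good sample,
$$\Big|\frac{r_s}{\langle e_n,x_s\rangle}-1\Big|\le\frac{C\ell\Delta_n}{p\rho_n}+\frac2D\le\frac{C}{\sqrt D\,\ell}.\tag{5}$$

**Step 1: High-probability events.** With probability at least $1-1/D$, the following hold simultaneously.

- **(E1)** $D^{-10}\le|x_{s,i}|\le\ell$ for all $s\le2D^3$ and all $i$.
- **(E2)** Every active block has fewer than $\ell$ bad samples.
- **(E3)** The bound of Lemma 2(a) holds at every counted step of every active block.
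- **(E4)** In every active block, $\sum_t\langle\nu,d_t^\circ\rangle\ge c_*N/2$, where the sum is over the counted steps.

Indeed, (E1) and (E3) fail with probability $O(D^{-4})$. For one block, (E2) fails with probability at most
$$\binom{2N}{\lceil\ell\rceil}(3p)^{\lceil\ell\rceil}\le(C/\ell)^\ell .$$

For (E4), clip each $\langle\nu,d_t^\circ\rangle$ at the level $C\ell^{3/2}$ of Lemma 2(a). This changes its mean by $o(1)$ and changes nothing on (E3). Given the past at time $n$, terms with indices congruent modulo $K$ are independent. Lemma 2(b) and Hoeffding's inequality in each class bound the failure probability by $K\exp(-cN/(K\ell^3))\le Ke^{-c\ell^2}$.

The last two bounds decay faster than any power of $D$, so we may take a union bound over the blocks.

**Step 2: Progress in one block.** Assume (E1)–(E4). Suppose that block $n$ is active and that $\|e_s\|\le\rho_s$ for all $s\le n$. Fix a counted step $t$, and let $\mathbf r=(r_t,\dots,r_{t-K+1})$.

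By (4), (E1) and Assn. 1, we have $|g_{s,i}|\le D^6\rho_s$ for all $s\le t$. Also $\rho_{t-k}\le\rho_t\beta_2^{-k/4}$. In each coordinate, the gradients at lags $k\ge K$ therefore have $\|\cdot\|_\omega$-norm at most $CD^6\rho_n\beta_2^{K/4}$.

By (E2), some sample at lag at most $\ell$ is good, and its residual has magnitude at least $p\rho_n/4$. The gradients at lags $k<K$ therefore have norm at least $\rho_nD^{-C}$. Since $\beta_2^{K/4}\le e^{-c\ell^2}$, Lemma 1 gives
$$\|d_t-d_t[\mathbf r]\|_\infty\le1/D .$$

If the last $K$ samples are all good, then (5) and Lemma 1 give $\|d_t[\mathbf r]-d_t^\circ\|_\infty\le C/(\sqrt D\ell)$. In this case $|\langle\nu,d_t-d_t^\circ\rangle|\le C/\ell$.

There are at most $K\ell$ other counted steps. For them, (E3) gives $|\langle\nu,d_t-d_t^\circ\rangle|\le C\ell^{3/2}$. Using (E4),
$$\sum_t\langle\nu,d_t\rangle\ge\frac{c_*N}2-\frac{CN}\ell-C\ell^{9/2}\ge\frac{c_*N}3 .$$

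Within the block, $|\eta_t/\eta_n-1|\le1/D$ and $\|d_t\|\le B\sqrt D$. Hence $\sum_t\eta_t\langle\nu,d_t\rangle\ge c_*N\eta_n/4$. With $a=n+K$ and $b=a+N$, expanding the square and using (4) yields
$$\|e_b\|^2\le\|e_a\|^2-2\|e_n\|\sum_t\eta_t\langle\nu,d_t\rangle+3\Delta_n^2\le\|e_a\|^2-\frac{c\rho_n^2}{D\ell^9}.$$
On the other hand, $\rho_b^2\ge\rho_a^2\,(1-C/(D\ell^{10}))$ and $\|e_a\|\le2\rho_n$. Therefore
$$\|e_b\|/\rho_b\le\|e_a\|/\rho_a .\tag{6}$$

**Step 3: Induction.** Let $Z_t:=\|e_t\|/\rho_t$. By (4), while $Z_t\le1$ it changes by $o(1)$ over any $K+N$ steps. We show that $Z_a\le3/4$ at every checkpoint $a=1+K+jN$ with $a-K\le D^3$.

For $j=0$, this follows from $Z_1\le1/2+o(1)$. Suppose that it holds up to the checkpoint $a$, and let $n=a-K$. Then $Z_s\le1$ for all $s\le n$. If $Z_n<1/2$, then $Z_{a+N}\le1/2+o(1)$. Otherwise block $n$ is active, and (6) gives $Z_{a+N}\le3/4$.

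Hence $Z_t\le1$ for all $t\le D^3$. Finally, Assn. 1 gives $f(\theta_t)\le D^5\rho_t^2/2$, which implies the bound on $T$. ∎

## E Lower-Bound

**Proof of Theorem 3.** For SGD and AdaGrad, set $\beta_1=0$. Define
$$T_*:=\lfloor\exp(D/\ell^{26})\rfloor,\qquad n_0:=\lceil D^{1/4}\rceil,\qquad\tau:=\min\{t:\theta_t\notin\mathcal P\}.$$
The event $\{t<\tau\}$ is determined before $x_t$ is drawn.

**Step 1: The first $n_0$ iterations.** We claim that, with probability $1-o(1)$,
$$\Big\|\Pi\Big(\theta_1-\sum_{t\le n_0}a_td_t\Big)\Big\|\ge0.8\qquad\text{for all }|a_1|,\dots,|a_{n_0}|\le e^{2\sqrt D}.\tag{7}$$

With probability $1-o(1)$, the entries of $x_1,\dots,x_{n_0}$ have magnitude in $[D^{-10},\ell]$. Also $\|\theta_1-\theta^*\|\ge1$ with probability $1-o(1)$, so Assn. 2 gives $|r_1|\ge1/D$ with probability $1-o(1)$.

Condition on such inputs. Regard $d_1,\dots,d_{n_0}$ as functions of free scalars $r_1,\dots,r_{n_0}\in[-R,R]$ with $|r_1|\ge1/D$. These functions are bounded by $D^C$ and are $D^C$-Lipschitz. For the preconditioned methods, this holds because $m_t$ and $\sqrt{u_t}$ have both properties and $\sqrt{u_{t,i}}\ge\sqrt{u_{1,i}}\ge cD^{-11}$.

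As $(a,r)$ varies, the set of vectors $\Pi\sum a_td_t$ is therefore covered by $\exp(Cn_0\sqrt D)=e^{o(D)}$ balls of radius $0.1$. This cover does not depend on $\theta_1$.

For a fixed center $v$, a uniform unit vector has distance at least $0.9$ from $\operatorname{span}(\theta^*,v)$, except with probability $e^{-cD}$. A union bound proves (7). In particular, $\tau>n_0+1$.

**Step 2: The preconditioners.** With probability $1-o(1)$, we have $x_{t,i}^2\le10\ln(tD)$ for all $t,i$, and the following holds for all $i$ and all $n_0\le t<\tau$:
$$\text{AdaGrad: }\ cqR^2t\le u_{t,i}\le2R^2t;\qquad\text{AMSGrad: }\ cR^2\ln t\le u_{t,i}\le CR^2\ln t.\tag{8}$$

The upper bounds follow from $|r_t|\le R$ and the Gaussian and $\chi^2$ tail bounds.

For the AdaGrad lower bound, Prop. 1(c) with $\lambda=1$ shows that each iteration before $\tau$ has conditional probability at least $cq$ of adding at least $cR^2$ to the accumulator. By Azuma's inequality, the bound fails at $(t,i)$ with probability at most $e^{-cq^2t}$.

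For AMSGrad, take $\lambda=\frac12\sqrt{\ln t}$. Each iteration $s<\tau$ has conditional probability at least $cq/\sqrt t$ of giving $v_{s,i}\ge cR^2\ln t$. The bound fails at $(t,i)$ with probability at most $e^{-cq\sqrt t}$. In both cases, the sum over $i$ and $t\ge n_0$ is $o(1)$.

Let $\kappa_t$ be the condition number of $P_{t-1}$. For $n_0<t<\tau$, (8) gives $\kappa_t^2\le C/q$ for AdaGrad, and $\kappa_t\le C$ for the other two methods.

We also require that, for all $n_0<t\le T_*$,
$$\|x_t\|^2\le2D,\qquad\operatorname{dist}(x_t,\mathbb RP_{t-1}^{-1}\theta^*)^2\ge\frac D2,\qquad\sum_ix_{t,i}^2\,\mathbf 1\{x_{t,i}^2\ge\sqrt\ell\}\le\frac D{\ell^2}.\tag{9}$$
Since $P_{t-1}$ is independent of $x_t$, the first two conditions fail with probability $e^{-cD}$ per step. The third fails with probability $e^{-cD/\ell^2}$ by a Chernoff bound, because for $\zeta\sim N(0,1)$,
$$\mathbb E\exp\big(\tfrac14\zeta^2\mathbf 1\{\zeta^2\ge\sqrt\ell\}\big)\le1+Ce^{-\sqrt\ell/4}.$$
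Thus (9) holds with probability $1-o(1)$.

**Step 3: Decomposition.** Fix $T\in(n_0,T_*]$ and let $b_t:=\sum_{s=t}^Ta_{T,s}\beta_1^{s-t}$. The directions satisfy
$$d_t=\beta_1d_{t-1}+(1-\beta_1)P_{t-1}g_t+(P_t-P_{t-1})m_t .$$
Unrolling this recursion back to time $n_0$ gives $\Pi\theta_{T+1}=Y_T-\Pi\mathcal C$, where
$$Y_{n_0}:=\Pi\Big(\theta_1-\sum_{t<n_0}a_{T,t}d_t-b_{n_0}d_{n_0}\Big),\qquad Y_t:=Y_{t-1}+U_t,$$
$$U_t:=-(1-\beta_1)b_t\,\Pi P_{t-1}g_t,\qquad\mathcal C:=\sum_{n_0<t\le T}b_t(P_t-P_{t-1})m_t .$$

Define
$$W_t:=\|Y_{n_0}\|^2+\sum_{n_0<s\le t}\|U_s\|^2,\qquad\alpha_t:=(1-\beta_1)|b_t|\,\|P_{t-1}\| .$$
Suppose that $T<\tau$ and that the events of Steps 1 and 2 hold. Then $0.64\le W_t\le2^D$.

For a positive diagonal matrix $P$, we have $\|\Pi Px\|\ge\min_iP_{ii}\cdot\operatorname{dist}(x,\mathbb RP^{-1}\theta^*)$. Hence, for a constant $c_1>0$,
$$\|U_t\|^2\ge\frac{D\alpha_t^2r_t^2}{2\kappa_t^2}\ge c_1qD\,\alpha_t^2r_t^2 .\tag{10}$$

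**Step 4: The correction is negligible.** Under the same conditions, we show that $\|\mathcal C\|^2=o(W_T)$. For SGD, $\mathcal C=0$.

For the other methods, let $\chi_{t,i}:=1-\sqrt{u_{t-1,i}/u_{t,i}}$. The diagonal entries of the preconditioner satisfy $0\le P_{t-1,i}-P_{t,i}\le\chi_{t,i}P_{t-1,i}$.

If $\chi_{t,i}>0$, then $|m_{t,i}|\le B|g_{t,i}|$. This is immediate for AdaGrad. For AMSGrad, $\chi_{t,i}>0$ forces $u_{t,i}=v_{t,i}>v_{t-1,i}$, and hence $g_{t,i}^2\ge v_{t,i}$. Lemma 1 gives $|m_{t,i}|\le B\sqrt{v_{t,i}}$, which proves the claim.

By Cauchy–Schwarz over time,
$$\|\mathcal C\|^2\le C\Big(\max_i\sum_{n_0<t\le T}\chi_{t,i}^2\Big)\sum_{n_0<t\le T}\alpha_t^2r_t^2\sum_ix_{t,i}^2\,\mathbf 1\{\chi_{t,i}>0\}.$$

- For AdaGrad, $\chi_{t,i}\le g_{t,i}^2/u_{t,i}\le C\ln t/(qt)$. The first factor is at most $C\ell^2/(q^2n_0)$. By (9) and (10), the second is at most $CW_T/q$.
- For AMSGrad, the first factor is at most $\max_i\frac12\ln(u_{T,i}/u_{n_0,i})\le\ell$. Moreover, $\chi_{t,i}>0$ implies $x_{t,i}^2\ge u_{t,i}/R^2\ge\sqrt\ell$. By (9) and (10), the second factor is at most $CW_T/\ell^2$.

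In both cases $\|\mathcal C\|^2=o(W_T)$.

**Step 5: The main term cannot shrink.** Let $Q:=D/\ell^{25}$. Fix $T$, a sign, and a level $w\in\{1,2,4,\dots,2^D\}$. For $n_0<t\le T$, define
$$\Xi_t:=\frac Qw\Big(\pm2\langle Y_{t-1},U_t\rangle-\tfrac14c_1qD\,\alpha_t^2r_t^2\Big)$$
if $t<\tau$ and $\|Y_{t-1}\|^2\le2w$, and set $\Xi_t:=0$ otherwise.

Condition on the past, and consider the first case with $\alpha_t>0$. Let $\bar r:=r_t/R$ and $\gamma^2:=c_1qDQ\alpha_t^2R^2/(8w)$. Then
$$\Xi_t=2\gamma\bar rG-2\gamma^2\bar r^2,$$
where $G$ is a linear form in $x_t$. Its variance is at most
$$\frac{Q^2R^2\alpha_t^2\|Y_{t-1}\|^2}{w^2\gamma^2}\le\frac{16Q}{c_1qD}=o(q^2).$$

By Prop. 1, $|\bar r|\le1$, $\mathbb E\bar r^2\ge cq$ and $|\mathbb E\bar rG|\le\|\nabla f(\theta_t)\|\le e^{-D}$. Lemma 3 below shows that the conditional expectation of $e^{\Xi_t}$ is at most $1+2e^{-D}$.

By Ville's maximal inequality, all partial sums of the $\Xi_t$ are at most $Q/8$, except with probability $2e^{-Q/8}$. A union bound over $T$, the sign and $w$ costs $CDT_*e^{-Q/8}=o(1)$.

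Now assume all the events above, and let $T<\tau$. We prove by induction on $t\in[n_0,T]$ that
$$\big|\|Y_t\|^2-W_t\big|\le W_t/2 .$$
The case $t=n_0$ is trivial. For $t>n_0$, choose the level with $W_t\le w<2W_t$. The inductive hypothesis gives $\|Y_s\|^2\le2w$ for all $s<t$, so the first case in the definition of $\Xi$ applies up to time $t$. Using both signs and (10),
$$\big|\|Y_t\|^2-W_t\big|=\Big|\sum_{n_0<s\le t}2\langle Y_{s-1},U_s\rangle\Big|\le\frac{W_t}4+\frac w8\le\frac{W_t}2 .$$

Combining this with Step 4,
$$\|\Pi\theta_{T+1}\|\ge\big(2^{-1/2}-o(1)\big)\sqrt{W_T}\ge\tfrac12 .$$
Thus $T<\tau$ implies $T+1<\tau$ for every $T\in(n_0,T_*]$. Since $\tau>n_0+1$, we conclude that $\tau>T_*$. ∎

### E.1 Helper Lemma

**Lemma 3.** Let $|\bar r|\le1$, and let $G$ be a centered Gaussian with standard deviation $\varepsilon\le\mathbb E\bar r^2/10$. The two variables may be dependent. Then, for every $\gamma\ge0$,
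$$\mathbb E\exp(2\gamma\bar rG-2\gamma^2\bar r^2)\le1+2|\mathbb E\bar rG| .$$

**Proof.** **Case 1: $\gamma\ge1$.** The exponent is at most $G^2-\gamma^2\bar r^2\le G^2-\bar r^2$. Moreover,
$$e^{G^2-\bar r^2}\le e^{G^2}-(1-e^{-\bar r^2})\le e^{G^2}-\bar r^2/2 .$$
The expectation is at most $1+2\varepsilon^2-\mathbb E\bar r^2/2\le1$.

**Case 2: $\gamma<1$.** Let $a:=2\gamma\bar rG$. We use
$$1-e^{-2\gamma^2\bar r^2}\ge\gamma^2\bar r^2/2,\qquad 1-2|G|\le e^a\le1+a+2\gamma^2G^2e^{2|G|}.$$
These give
$$e^{a-2\gamma^2\bar r^2}\le e^a-\tfrac12e^a\gamma^2\bar r^2\le1+a+\gamma^2\big(2G^2e^{2|G|}+|G|-\bar r^2/2\big).$$
Since $\varepsilon\le0.1$, the last bracket has expectation at most $5\varepsilon^2+\varepsilon-\mathbb E\bar r^2/2\le0$. ∎

## F Adam with Polynomial Links

**Proof of Theorem 2.** Here the constants may also depend on $\sigma$. Let $\zeta\sim N(0,1)$ and $y=\sigma(\zeta)$. Since $\sigma$ is a non-constant polynomial, $|y|$ has all positive moments and some negative moment.

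Let $y_t$ be the label of $x_t$, and define $S\in\mathbb R^D$ by
$$S_i:=\sum_{t\le T}\mathsf d(y_tx_{t,i},\dots,y_1x_{1,i}).$$
As $\eta\to0$, we have $\theta_t\to0$ and $g_t\to-\phi'(0)y_tx_t$ for $t\le T$. By Lemma 1, $\theta_{T+1}/\eta\to\pm S$ almost surely.

We will find a constant $\Gamma\neq0$ such that
$$\mathbb E\|S-T\Gamma\theta^*\|^2\le C\big(DT+T^2\|\theta^*\|_4^4\big).\tag{11}$$
We have $\sin^2\angle(S,\theta^*)\le\|S-T\Gamma\theta^*\|^2/(T\Gamma)^2$, and the right side equals one when $S=0$. The theorem then follows from (11) and the reverse Fatou lemma.

**Step 1: Variance.** Fix $i$ and let $\varrho:=\theta_i^*$. Index the samples by their lag $k$. Then $S_i$ is built from terms $z_k=\sigma(\zeta_k)\xi_k$, where the $(\zeta_k,\xi_k)$ are independent pairs of standard Gaussians with correlation $\varrho$.

Let $J_1:=\mathsf d(z_0)$ and $J_k:=\mathsf d(z_0,\dots,z_{k-1})-\mathsf d(z_0,\dots,z_{k-2})$. For $k\ge2$, Lemma 1 gives
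$$|J_k|\le2B\min\big\{1,\ \beta_2^{(k-1)/2}|z_{k-1}|/|z_0|\big\}.$$
We have $\min\{1,s\}^2\le s^a$ for small $a>0$. By Cauchy–Schwarz, $\mathbb E|z_0|^{\pm a}\le C$ uniformly in $\varrho$. Hence $\|J_k\|_{L^2}\le Ce^{-c_2k}$ for a constant $c_2>0$.

The $t$-th summand of $S_i$ equals $J_1+\dots+J_t$, and $J_k$ depends on $k$ consecutive samples. Thus
$$\sqrt{\operatorname{Var}S_i}\le\sum_kC\sqrt{Tk}\,e^{-c_2k}\le C\sqrt T .$$

**Step 2: Mean.** Let $\mathbb E_0$ denote expectation when $\varrho=0$. Suppose first that $\varrho^2\le\min\{c_2,1\}/2$. Let $\Lambda_k$ be the likelihood ratio of the first $k$ pairs with respect to the case $\varrho=0$, and let $L_k:=\sum_{l<k}\zeta_l\xi_l$. A Gaussian computation gives
$$\mathbb E_0\Lambda_k^2=(1-\varrho^2)^{-k},\qquad\mathbb E_0[\Lambda_kL_k]=k\varrho,\qquad\mathbb E_0L_k^2=k .$$
Therefore
$$\mathbb E_0(\Lambda_k-1-\varrho L_k)^2=(1-\varrho^2)^{-k}-1-k\varrho^2\le Ck^2\varrho^4e^{2k\varrho^2}.$$

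By symmetry, $\mathbb E_0J_k=0$. Cauchy–Schwarz now gives
$$\mathbb EJ_k=\varrho\gamma_k+O(\varrho^2ke^{-c_2k/2}),\qquad\gamma_k:=\mathbb E_0[J_kL_k]=O(\sqrt k\,e^{-c_2k}).$$
With $\Gamma:=\sum_k\gamma_k$, we obtain $|\mathbb ES_i-T\Gamma\varrho|\le C(T\varrho^2+1)$. For larger $|\varrho|$, the same bound follows from $|S_i|\le BT$. Together with Step 1, this proves (11).

To identify $\Gamma$, note that $\sum_{k\le t}\gamma_k=\mathbb E_0[\mathsf d(z_0,\dots,z_{t-1})L_t]$. The cross terms vanish because each $\xi_l$ is symmetric. Since $\sum w_k\omega_k^{-1/2}<\infty$, dominated convergence gives
$$\Gamma=\sum_kw_k\,\mathbb E_0\frac{\zeta\,y\,\xi^2}{\sqrt{V_k+\omega_ky^2\xi^2}},\qquad V_k:=\sum_{l\neq k}\omega_lz_l^2,\tag{12}$$
where $\zeta$, $\xi$ and $V_k$ are independent.

**Step 3: Some odd power of $y$ correlates with $\zeta$.** The polynomial $\sigma(s)-\sigma(-s)$ is odd and non-zero. Replacing $\sigma$ by $-\sigma$ if necessary, it is at least one for all $s\ge s_0$, for some $s_0>0$. For odd $n$, with $\varphi$ the standard Gaussian density,
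$$\mathbb E[\zeta y^n]=\int_0^\infty s\,\big(\sigma(s)^n-\sigma(-s)^n\big)\,\varphi(s)\,ds .$$

The integral over $[0,s_0]$ is $O(A^n)$, where $A:=\max_{|s|\le s_0}|\sigma(s)|$. For $a\ge b$ and odd $n$, we have $a^n-b^n\ge\frac12(a-b)|a|^{n-1}$. The integral over $[s_0,\infty)$ is therefore at least
$$\frac12\int_{s_0}^\infty s\,|\sigma(s)|^{n-1}\varphi(s)\,ds .$$
This grows faster than $A^n$ because $|\sigma|$ is unbounded. Hence there is a least $j\ge0$ with $\mathbb E[\zeta y^{2j+1}]\neq0$.

**Step 4: $\Gamma\neq0$.** In this step, the constants depend only on $\sigma$. Let $\beta_2\ge1/2$ and $M:=\lfloor1/(1-\beta_2)\rfloor$.

For every $k$, at least $M$ of the weights in $V_k$ exceed $c/M$. Fix $s>0$, and choose $a>0$ with $\mathbb E_0|z_0|^{-2a}<\infty$. If $M\ge s/a$, the AM–GM and Jensen inequalities give
$$(\mathbb Ey^2)^{-s}\le\mathbb E_0V_k^{-s}\le c^{-s}\big(\mathbb E_0|z_0|^{-2s/M}\big)^M\le c^{-s}\big(\mathbb E_0|z_0|^{-2a}\big)^{s/a}.$$

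Expand the inverse square root in (12) to order $j$ in $\omega_ky^2\xi^2$. The Lagrange remainder is at most $C(\omega_ky^2\xi^2)^{j+1}V_k^{-j-3/2}$. By the choice of $j$, the terms of order less than $j$ have zero expectation. The $k$-th expectation in (12) therefore equals
$$\omega_k^j\Big[\binom{-1/2}{j}\,\mathbb E[\zeta y^{2j+1}]\;\mathbb E\xi^{2j+2}\;\mathbb E_0V_k^{-j-1/2}+O(1-\beta_2)\Big].$$
The first term in the bracket has a fixed sign and is bounded away from zero, uniformly in $k$ and $\beta_2$. For $\beta_2$ close enough to one, all the brackets have this sign. Hence $\Gamma\neq0$. ∎
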